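\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\eq}[1]{eq.~\ref{#1}}

\title{Orthocentric input correlations and the polyhedral basins\\ of nonlinear Hebbian plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron with nonlinear Hebbian plasticity learns one of several eigenvectors of a higher-order input correlation. Ocker and Buice found that when this tensor is orthogonally decomposable, the basins of attraction are polyhedral cones. Here, we ask which other correlations have such basins. We first show why flatness matters: when the equilibria are hyperbolic, the outcome of learning is the same for all small learning rates exactly when every stable manifold is flat. We then classify third-order correlations. An attractor with positive eigenvalue has a pointed polyhedral basin if and only if the tensor is generated by an orthocentric simplex. One such basin thus forces all the others, and orthogonal decompositions are the right-angled case. For fourth-order correlations of at least five inputs, exactly two families have a pointed polyhedral basin symmetric about its attractor. Finally, for whitened mixtures of patterns, including all Dirichlet mixtures, we prove that every smooth, strictly convex plasticity nonlinearity has the same explicit basins.
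\end{abstract}

\section{Introduction}
Hebbian plasticity turns correlations in a neuron's inputs into structure in its synaptic weights. With a linear rule and synaptic scaling, almost all initial weights lead to the first principal component \cite{oja,ojakarhunen}. Nonlinear rules, such as those used to model triplet interactions \cite{pfister}, respond to higher-order correlations and can have many attractors. To say what such a neuron learns, one must know their basins.

Ocker and Buice determined these basins for orthogonally decomposable (odeco) correlations \cite{ocker}. Although the dynamics are nonlinear, the boundaries are hyperplanes. The outcome can be read off from a few linear comparisons of the initial weights. Is this a peculiarity of orthogonal features? What does a polyhedral basin reveal about the inputs?

Here, we answer these questions for the lowest even and odd nonlinearities. We begin by showing that flat boundaries are equivalent to a functional property: what the neuron learns does not depend on how quickly it learns. We then prove two converses to the theorem of Ocker and Buice. Both uncover correlations that are not odeco, and in both cases the new examples include whitened mixtures of $K+1$ patterns in $K$ dimensions. Lastly, we solve the dynamics on those mixtures for arbitrary smooth, strictly convex learning rules.

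\section{Results}
Consider a linear neuron, $n=J\cdot x$, with $K\ge3$ inputs and Hebbian term $\phi(n)x$. Averaging over the inputs and rescaling the weights gives an update with learning rate $\eta$:
\begin{equation}\label{eq:map}
\Psi_\eta(J)=\frac{J+\eta F(J)}{\|J+\eta F(J)\|},\qquad F(J)=\langle\phi(J\cdot x)\,x\rangle .
\end{equation}
Its slow limit is a gradient flow on the unit sphere $\Sph$:
\begin{equation}\label{eq:flow}
\dot J=X(J)=F(J)-L(J)J,\qquad L(J)=J\cdot F(J).
\end{equation}
The choice $\phi(n)=n^a$ is the rule $(a,b,c)=(a,1,0)$ of \cite{ocker}. Then $F(J)=\mu(J,\dots,J,\cdot)$, where $\mu=\langle x^{\otimes(a+1)}\rangle$. An equilibrium $e$ is an eigenvector of $\mu$ with eigenvalue $\lambda=L(e)$. We allow $\mu$ to be any symmetric tensor.

The \emph{stable set} $W(s)$ of an equilibrium $s$ consists of the points of $\Sph$ that flow to $s$. An \emph{attractor} is an equilibrium that is asymptotically stable on $\Sph$, and its stable set is its \emph{basin}. A basin is \emph{polyhedral} if its closure is $C\cap\Sph$ for a convex polyhedral cone $C$. It is \emph{pointed} if its closure contains no antipodal pair. For a full-rank odeco tensor $\sum_{r=1}^K\lambda_rU_r^{\otimes(a+1)}$ with positive $\lambda_r$, the basin of each $U_r$ has both properties \cite[theorem 1]{ocker}.

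\subsection{Flat separatrices and the learning rate}
The equilibria of \eq{eq:map} do not depend on a small learning rate, but the choice among them can. Call learning \emph{rate independent} if there is an $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$ and all initial weights, the iterates of $\Psi_\eta$ have the same limit as \eq{eq:flow}. Call $W(s)$ \emph{flat} if it is a point or an open subset of a great subsphere.

\begin{theorem}\label{thm:rate}
Let $F$ be the gradient of a polynomial, and let all equilibria of \eq{eq:flow} be hyperbolic. Learning is rate independent if and only if every stable set is flat. In that case every basin is polyhedral.
\end{theorem}

All proofs are in appendix \ref{app:proofs}. The idea here is that varying $\eta$ sweeps $\Psi_\eta(J)$ along a great circle. A rate-independent stable manifold must contain an arc of each of these circles, and this kills every nonlinear term of its Taylor series.

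Ocker and Buice left open the basins of multi-term rules with mutually odeco correlations. For odd rules, theorem \ref{thm:rate} identifies exactly when the single-term geometry survives.

\begin{corollary}\label{cor:multi}
Let $F(J)=\sum_m\sum_{r=1}^K\lambda_{mr}(U_r\cdot J)^{a_m}U_r$, with orthonormal $U_r$, finitely many distinct odd $a_m\ge3$, $\lambda_{mr}\ge0$ and $\sum_m\lambda_{mr}>0$. Learning is rate independent if and only if $\lambda_{mr}=B_m\sigma_r^{a_m-1}$ for some $B_m\ge0$ and $\sigma_r>0$. The basin of $U_k$ is then $\{J:\sigma_kU_k\cdot J>\sigma_r|U_r\cdot J|\ \forall r\ne k\}$.
\end{corollary}

\subsection{Third-order correlations}
Let $\xi_0,\dots,\xi_K\in\R^K$ be the vertices of a simplex whose altitudes meet at the origin. Equivalently, the $\xi_i$ are affinely independent and there is a number $\kappa$ with
\begin{equation}\label{eq:gram}
\xi_i\cdot\xi_j=-\kappa\quad\text{for all }i\ne j.
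\end{equation}
Put $d_i=\|\xi_i\|^2+\kappa$ and $y_i=\xi_i\cdot J$. We call
\begin{equation}\label{eq:ortho}
\mu=\sum_{i:\,d_i\ne0}d_i^{-1}\,\xi_i^{\otimes3}
\end{equation}
an \emph{orthocentric} tensor. If $\kappa=0$, one vertex is the origin and $\mu$ is a full-rank odeco tensor with $\xi_r=\lambda_rU_r$. If $\kappa>0$, then $\mu$ is proportional to the third moment of a \emph{white simplex}: a distribution on $K+1$ patterns, with probabilities $m_i>0$, zero mean and identity covariance. If $\kappa<0$, the orthocenter lies outside the simplex. The tensor is odeco only when $\kappa=0$ (appendix \ref{app:model}).

\begin{theorem}\label{thm:cubic}
Take $a=2$.
\begin{enumerate}
\item The facet normals of any polyhedral basin are linearly independent. In particular, there are at most $K$ of them.
\item If one attractor with positive eigenvalue has a pointed polyhedral basin, then $\mu$ is orthocentric.
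\item If $\mu$ is orthocentric, all equilibria are hyperbolic and learning is rate independent. There are exactly $K+1$ attractors $e_0,\dots,e_K$, and
\begin{equation}\label{eq:basin}
W(e_k)=\{J\in\Sph:\ \xi_k\cdot J>\xi_i\cdot J\ \ \forall i\ne k\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
A positive eigenvalue is the condition for an equilibrium to be linearly stable to changes in the norm of $J$. The dominant eigenvector, which maximizes $L$ on $\Sph$, satisfies it whenever $\mu\neq0$.
\end{remark}

To prove theorem \ref{thm:cubic}, we show that the symmetry of $\mu$ makes the difference of any two non-orthogonal facet normals an eigenvector of the Jacobian at the attractor. Two adjacent differences must have equal or opposite eigenvalues. Stability excludes opposite ones, and the simplex can then be reconstructed from the normals. Together with theorem \ref{thm:rate}, this gives a characterization in terms of learning rates.

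\begin{corollary}\label{cor:iff}
Take $a=2$. Suppose that the equilibria are hyperbolic and that a dominant eigenvector has a pointed basin. Then learning is rate independent if and only if $\mu$ is orthocentric.
\end{corollary}

The principle that the dominant eigenvector has the largest basin \cite{ocker} extends to the whole family.

\begin{corollary}\label{cor:vol}
Let $\mu$ be orthocentric, let $\lambda_k$ be the eigenvalue of $e_k$, and let $V_k$ be the fraction of $\Sph$ in its basin. If $\lambda_k\ge\lambda_j$, then $V_k\ge V_j$. For $\kappa\ge0$, $V_k$ is the probability that the $k$th of independent centered Gaussians with variances $d_0,\dots,d_K$ is the largest.
\end{corollary}

For a white simplex $d_i=1/m_i$, so the rarest pattern is the one most often learned.

\subsection{Fourth-order correlations}
For odd $a$, the odeco basins have one more property. Each is \emph{symmetric about its attractor} $e$: its closure is invariant under $re+z\mapsto re-z$, where $z\perp e$. We next classify such basins for $a=3$. Adding a multiple of $\|J\|^4$ to the quartic $L$ leaves \eq{eq:flow} unchanged, and multiplying $L$ by a positive number rescales time. We call quartics related by these operations \emph{equivalent}.

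\begin{theorem}\label{thm:quartic}
Take $a=3$ and $K\ge5$. A unit vector $e$ is an attractor whose basin is polyhedral, pointed and symmetric about $e$ if and only if one of the following holds.
\begin{enumerate}
\item $L$ is equivalent to $\sum_{r=1}^K\lambda_r(U_r\cdot J)^4$, with orthonormal $U_r$ and all $\lambda_r>0$, and $e=\pm U_k$ for some $k$.
\item $L$ is equivalent to $\sum_{i=0}^Km_i(\xi_i\cdot J)^4$ for a white simplex with $m_0=m_K>1/3$, and $e$ is the direction of $\xi_0-\xi_K$. The basin is $\{J:y_0>y_i>y_K\text{ for }0<i<K\}$.
\end{enumerate}
\end{theorem}

The first family contains the correlations of whitened independent sources with positive excess kurtosis. In the second, the neuron learns the contrast between two frequent patterns. The bound on $K$ is sharp: $L=\sum_{i=1}^4J_i^4+J_1J_2J_3J_4$ is a further example with $K=4$ (appendix \ref{app:examples}).

\subsection{Arbitrary convex learning rules}
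The classification singles out white simplices, so we now examine them under general nonlinearities. We also let patterns be superposed:
\begin{equation}\label{eq:mix}
x=\sum_l\beta_l\,\xi_{Z_l}.
\end{equation}
The sum is finite or countable. The labels $Z_l$ are independent draws from $(m_0,\dots,m_K)$. The random amplitudes $\beta_l\ge0$ are independent of the labels, and their sum is positive and bounded.

One amplitude gives a single pattern at a time, and equal amplitudes give multinomial mixtures. Stick-breaking amplitudes with $\mathrm{Beta}(1,\theta)$ fractions give mixing weights with law $\mathrm{Dirichlet}(\theta m_0,\dots,\theta m_K)$ \cite{sethuraman}. The input in \eq{eq:mix} has mean zero and covariance $\langle\sum_l\beta_l^2\rangle I$. Any such mixture of $K+1$ affinely independent patterns therefore takes this form once the data are centered and whitened.

\begin{theorem}\label{thm:convex}
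Let $x$ be given by \eq{eq:mix} for a white simplex, and let $\phi$ be strictly convex and continuously differentiable. Every trajectory of \eq{eq:flow} converges. The attractors are exactly the normalized patterns $e_k=\xi_k/\|\xi_k\|$, their basins are given by \eq{eq:basin}, and learning is rate independent. If $\phi$ is increasing, \eq{eq:map} has the same limits for every $\eta>0$.
\end{theorem}

This covers every even $a$, positive combinations of even powers, and exponential rules. The neuron needs no knowledge of the amplitude distribution.

\section{Discussion}
We have shown that polyhedral basins strongly constrain a neuron's input correlations. At third order, a single pointed polyhedral basin with positive eigenvalue forces all basins to be the normal cones of an orthocentric simplex (theorem \ref{thm:cubic}). At fourth order, the symmetric basins come from orthogonal features or from a mixture with two frequent patterns (theorem \ref{thm:quartic}). Flatness makes learning insensitive to its rate (theorem \ref{thm:rate}). For whitened mixtures, learning is also insensitive to the choice of convex nonlinearity (theorem \ref{thm:convex}).

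\subsection{Higher orders and fluctuations}
Rigidity belongs to low orders. Every pointed polyhedral cone with nonempty interior and $N$ facets gives a basin for some tensor with $a=2N-1$. Already at $a=3$, dropping the symmetry assumption admits a large family whose basins are orthants (appendix \ref{app:examples}). We have not classified asymmetric basins at $a=3$, or the tensors with $a\ge4$. Our statements about learning rates concern the averaged update, \eq{eq:map}. Single-sample fluctuations can carry the weights across a flat separatrix.

\subsection{Related work and applications}
The closest result is the theorem of Ocker and Buice \cite{ocker}, which derives flat basins from an orthogonal decomposition. An analogous selection rule holds for tensor power iteration \cite{anandkumar}, and for $\phi(n)=n^a$, \eq{eq:map} is a shifted power iteration \cite{kolda}. Siu recently determined the global topology of odeco landscapes \cite{siu}. Belkin, Rademacher and Voss showed that a convexity condition suffices to recover a hidden orthogonal basis \cite{belkin}. Our lemma \ref{lem:order} adapts their use of convexity, and the ratio argument of \cite{ojakarhunen,ocker}, to differences of non-orthogonal loadings. We know of no earlier converse that derives the tensor from the shape of a basin.

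Anderson, Goyal and Rademacher proved that the third moment of the uniform distribution on a whitened simplex has its local maxima at the vertex directions, and recovered them by a coordinate-squaring iteration \cite{anderson}. They suggested that gradient methods would also work. Eigenvectors of regular simplex tensors are studied in \cite{muller,czaplinski}. General Dirichlet mixtures can be reduced to odeco tensors by a correction that uses the concentration $\theta$ \cite{anandkumar}. Theorem \ref{thm:convex} gives exact basins for unequal probabilities and general convex rules without that correction.

The underlying geometric objects are known. Orthocentric simplices are described in \cite{edmonds}, and formulas for their solid angles, which include the $V_k$, are given in \cite{kabluchko}. Weighted power sums and their tangency to the hyperplanes $y_i=y_j$ arise in integrable systems \cite{sergeev}, as do gradient fields tangent to special hyperplane arrangements \cite{feigin}. Third-order odeco tensors correspond to associative algebras \cite{boralevi}. Up to convention, our $\kappa$ is the sectional curvature, or nonassociativity, of Opozda and Fox \cite{opozda,fox}. Fox uses it to characterize the algebra of the regular simplex. Theorem \ref{thm:cubic} obtains constant curvature from the learning dynamics.

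\appendix
\section{Appendix}
\subsection{Orthocentric simplices: identities and notation}\label{app:model}
Assume \eq{eq:gram} with $\kappa\ne0$. Let $m_i$ be the barycentric coordinates of the origin, so $\sum_im_i=1$ and $\sum_im_i\xi_i=0$. The inner product with $\xi_j$ gives $m_jd_j=\kappa$. Hence every $d_j\ne0$, and
\begin{equation}\label{eq:frame}
\sum_{i:\,d_i\neq0}d_i^{-1}\xi_i\xi_i^T=I,
\end{equation}
because the left side sends $\xi_j$ to $\xi_j-\sum_im_i\xi_i=\xi_j$. If $\kappa=0$, the vertices are the origin and an orthogonal basis, and \eq{eq:frame} still holds. The tensor in \eq{eq:ortho} thus always satisfies
\begin{equation}\label{eq:square}
\xi_i\cdot F(J)=y_i^2-\kappa\|J\|^2 .
\end{equation}
Eqs.~\ref{eq:gram} and \ref{eq:frame} also give
\[
\|\mu(u,v,\cdot)\|^2-F(u)\cdot F(v)=\kappa\big(\|u\|^2\|v\|^2-(u\cdot v)^2\big).
\]
The left side vanishes for odeco tensors, so $\mu$ is odeco only if $\kappa=0$.

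For $\kappa>0$, \eq{eq:frame} says that the patterns $\xi_i/\sqrt\kappa$ with probabilities $m_i=\kappa/d_i$ form a white simplex. Conversely, for a white simplex the square matrix with rows $\sqrt{m_i}\,(1,\xi_i^T)$ has orthonormal columns, and hence orthonormal rows. This is \eq{eq:gram} with $\kappa=1$ and $d_i=1/m_i$.

By affine independence, $J\mapsto(y_0,\dots,y_K)$ identifies $\R^K$ with $\R^{K+1}$ modulo constant vectors. So for each nonempty proper set $S\subset\{0,\dots,K\}$ there is a unique $e_S\in\Sph$ at which $y_i$ takes one value on $S$ and one smaller value off $S$. We write $e_k=e_{\{k\}}$. If $d_k>0$, then $e_k=\xi_k/\|\xi_k\|$.

\subsection{Proofs}\label{app:proofs}
We use two standard forms of the stable manifold theorem. For an analytic gradient flow on $\Sph$ with hyperbolic equilibria, the finitely many stable sets partition $\Sph$. Each is an embedded analytic submanifold, tangent at its equilibrium to the stable subspace \cite{banyaga,ilyashenko}. Near a hyperbolic fixed point of a diffeomorphism, the points whose forward orbits stay nearby form a submanifold with the dimension of the stable subspace \cite{katok}.

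\begin{proof}[Proof of theorem \ref{thm:rate}]
For small $\eta$, $\Psi_\eta(J)$ is the normalization of $J+\eta'X(J)$, where $\eta'=\eta/(1+\eta L(J))$. For an equilibrium $s$, let $E^-$ and $E^+$ be the stable and unstable subspaces. Put $\Sigma_s=\Sph\cap(\R s\oplus E^-)$, or $\Sigma_s=\{s\}$ if $E^-=0$.

\underline{Rate independence implies flatness.} We may assume $E^\pm\ne0$. Project centrally onto the tangent space at $s$, with coordinates $(z,w)\in E^-\times E^+$. Near $s$, $W(s)$ is an analytic graph $w=h(z)$ with $h=O(\|z\|^2)$. Write the vector field on this graph as $(Z(z),Y(z))$. Then $Z(z)=Bz+O(\|z\|^2)$ with $B$ invertible.

Rate independence gives $\Psi_\eta(W(s))\subset W(s)$. In our chart, $\eta\mapsto\Psi_\eta(J)$ traces a straight segment along the vector field. So for each small $z$,
\[
h(z+\tau Z(z))=h(z)+\tau Y(z)\qquad\text{for all small }\tau\ge0 .
\]
Suppose $h\neq0$, and let $h_k$, $k\ge2$, be its lowest nonzero homogeneous term. The $k$th derivative in $\tau$ at zero gives
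\[
0=k!\,h_k(Bz)+O(\|z\|^{k+1}).
\]
Then $h_k=0$, a contradiction. So $W(s)$ agrees with $\Sigma_s$ near $s$. By analyticity $X$ is tangent to all of $\Sigma_s$. Flowing backward shows that $W(s)$ is an open subset of $\Sigma_s$.

\underline{Flatness implies rate independence.} Now $W(s)$ is open in $\Sigma_s$, so $X$ is tangent to $\Sigma_s$ by analyticity, and $\Psi_\eta(\Sigma_s)\subset\Sigma_s$. For all small $\eta$, $\Psi_\eta$ is $C^1$-close to the identity and is a diffeomorphism of $\Sph$. It maps the compact connected manifold $\Sigma_s$ onto itself, so it also preserves the complement.

The curve $\tau\mapsto\Psi_\tau(J)$, $0\le\tau\le\eta$, therefore lies wholly inside or wholly outside each $\Sigma_s$. The sets $\{\tau:\Psi_\tau(J)\in W(s)\}$ are then open and partition $[0,\eta]$. Only one is nonempty, so $\Psi_\eta$ preserves each $W(s)$.

Write $F=\nabla\Phi$. Taylor's theorem gives $\Phi(\Psi_\eta(J))\ge\Phi(J)+\frac\eta2\|X(J)\|^2$ on $\Sph$ for small $\eta$. Along an orbit, $X$ and the step lengths thus tend to zero, so the orbit converges to one of the finitely many equilibria, say $s'$. There the Jacobian $I+\eta'DX(s')$ is hyperbolic with stable subspace $E^-$. The local stable manifold of $\Psi_\eta$ contains a neighborhood of $s'$ in $\Sigma_{s'}$ and has the same dimension, so the two agree near $s'$. The orbit therefore enters $W(s')$, and must have started there.

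\underline{The basins are polyhedral.} The spheres $\Sigma_s$ of codimension one cut $\Sph$ into invariant open chambers. Removing the spheres of higher codimension from a chamber leaves a dense connected set. That set is covered by disjoint open basins, so it lies in one of them. A chamber that meets $W(e)$ has $e$ in its closure, by invariance. The converse holds since $W(e)$ is a neighborhood of $e$. So the closure of $W(e)$ is the union of the closed chambers containing $e$. This union is cut out by those hyperplanes of the arrangement that miss $e$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:multi}]
Let $v_r=U_r\cdot J$ and $g_r(v)=\sum_m\lambda_{mr}v^{a_m-1}$, so $\dot v_r=v_r(g_r(v_r)-L)$. Each $g_r$ is even, vanishes at zero and strictly increases on $[0,\infty)$. At an equilibrium, the Jacobian is the compression to $J^\perp$ of a diagonal matrix. Its entries are $v_rg_r'(v_r)>0$ where $v_r\ne0$ and $-L<0$ elsewhere. So all equilibria are hyperbolic, with $E^-=\mathrm{span}\{U_r:v_r=0\}$.

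For each $r\ne1$, the intermediate value theorem gives an equilibrium $v^*$ with $v_1^*,v_r^*>0$ and no other nonzero loading. If learning is rate independent, the great sphere $v_1/v_1^*=v_r/v_r^*$ is invariant. Since $K\ge3$, this means $g_1(\tau v_1^*)=g_r(\tau v_r^*)$ for all $\tau\in(0,1)$. Comparing coefficients gives the stated form.

Conversely, let $g_r(v)=g(\sigma_rv)$ and $u_r=\sigma_r|v_r|$. The flow preserves the signs of the $v_r$ and the order of the $u_r$, including ties. A maximal $u_k$ is bounded away from zero, and $\frac{d}{dt}\log(u_r/u_k)=g(u_r)-g(u_k)$. Each non-maximal $u_r$ therefore tends to zero. The limit is determined by the maximizing indices and their signs, so all stable sets are flat and the basins are as stated.
\end{proof}

The remaining proofs use two lemmas.

\begin{lemma}\label{lem:facet}
Let $F$ be a homogeneous polynomial map, and let $\alpha$ be an inward facet normal of a polyhedral basin. Then $\alpha\cdot F(J)$ is divisible by $\alpha\cdot J$.
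\end{lemma}
\begin{proof}
The closure of the basin is invariant in both time directions. If $J(0)$ is on the facet, $\alpha\cdot J(t)$ has a minimum at $t=0$, so $\alpha\cdot F(J(0))=0$. By homogeneity $\alpha\cdot F$ vanishes on an open subset of $\alpha^\perp$, and hence on all of it.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\xi_0,\dots,\xi_K$ be affinely independent. Suppose that on $\Sph$,
\[
(\xi_i-\xi_j)\cdot F(J)=\psi_J(y_i)-\psi_J(y_j),
\]
where $\psi_J'(u)$ is continuous in $(J,u)$ and strictly increasing in $u$. Then each trajectory converges to $e_S$, where $S$ is the set of indices that maximize $y_i$ initially. The same holds for \eq{eq:map} for all small $\eta$, and for all $\eta>0$ if every $\psi_J$ is increasing.
\end{lemma}
\begin{proof}
Let $q_{ij}(J)$ be the mean of $\psi_J'$ between $y_i$ and $y_j$. Then
\begin{equation}\label{eq:diff}
\tfrac{d}{dt}(y_i-y_j)=(y_i-y_j)(q_{ij}-L),
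\end{equation}
so order and ties are preserved. Let $y_k$ be maximal, $y_j$ minimal, and $y_i$ strictly between them. We have
\[
\frac{d}{dt}\log\frac{y_i-y_j}{y_k-y_i}=q_{ij}-q_{ki}.
\]
Consider the compact subset of $\Sph$ where $y_k$ is maximal and $y_j$ minimal. On it $y_k>y_j$, so $q_{ij}-q_{ki}$ is continuous and negative. Hence $y_i-y_j\to0$, and the only possible limit point is $e_S$.

One step of \eq{eq:map} multiplies each $y_i-y_j$ by $1+\eta q_{ij}$, up to a common normalization. These factors are positive under either assumption on $\eta$, so order and ties are again preserved. The ratio above is multiplied by $(1+\eta q_{ij})/(1+\eta q_{ki})$, whose maximum on the same compact set is below one.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:cubic}]
Let $e$ be an attractor with eigenvalue $\lambda$ and a polyhedral basin. Since $e$ is interior to the cone, we can scale the distinct inward facet normals $\alpha_1,\dots,\alpha_N$ so that $\alpha_i\cdot e=1$. Let $A=DF(e)-\lambda I$. This matrix is symmetric and $Ae=\lambda e$. On $e^\perp$ it is the Jacobian of \eq{eq:flow}, so it is negative semidefinite there.

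\underline{A relation between facets.} By lemma \ref{lem:facet}, $\alpha_i\cdot F(J)=(\alpha_i\cdot J)(b_i\cdot J)$ for some vector $b_i$. Evaluating at $e$ gives $b_i\cdot e=\lambda$, and differentiating at $e$ then gives $b_i=A\alpha_i$:
\begin{equation}\label{eq:LV}
\mu(\alpha_i,J,J)=(\alpha_i\cdot J)(A\alpha_i\cdot J).
\end{equation}
Let $G_{ij}=\alpha_i\cdot\alpha_j$ and $H_{ij}=\alpha_i\cdot A\alpha_j$. Polarizing, $2\mu(\alpha_i,\alpha_j,\cdot)=G_{ij}A\alpha_i+H_{ij}\alpha_i$. The left side is symmetric in $i$ and $j$, so
\begin{equation}\label{eq:pair}
(G_{ij}A+H_{ij}I)(\alpha_i-\alpha_j)=0 .
\end{equation}
Join distinct $i$ and $j$ by an edge if $G_{ij}\ne0$. For a non-edge, \eq{eq:pair} gives $H_{ij}=0$. For an edge, $\alpha_i-\alpha_j\in e^\perp$ is an eigenvector of $A$ with eigenvalue $-\delta_{ij}$, where $\delta_{ij}=H_{ij}/G_{ij}\ge0$.

\underline{Adjacent edges share an eigenvalue.} Suppose that edges $ij$ and $jl$ have $\delta_{ij}\ne\delta_{jl}$. Then $\alpha_i-\alpha_l$ is not an eigenvector, so $G_{il}=H_{il}=0$. Take the inner product of $A(\alpha_i-\alpha_j)=-\delta_{ij}(\alpha_i-\alpha_j)$ with $\alpha_l$. The result is $-H_{jl}=\delta_{ij}G_{jl}$, that is, $\delta_{jl}=-\delta_{ij}$. This is impossible for two distinct nonnegative numbers.

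Let $Q$ be a connected component with at least two elements. Its edges have a common value $\delta$, so $w=(A+\delta I)\alpha_i$ is the same for all $i\in Q$. If $\delta=0$, then \eq{eq:LV} shows that $(\alpha_i\cdot J)/(\alpha_j\cdot J)$ is conserved for $i,j\in Q$, and $e$ could not attract a neighborhood. So $\delta>0$.

For $i,j\in Q$, the quantity $w\cdot\alpha_j=H_{ij}+\delta G_{ij}$ is symmetric in $i$ and $j$, and is therefore a constant $\omega$. Also $H_{ij}=\delta G_{ij}$ for distinct $i,j\in Q$, whether or not they are joined. Thus
\begin{equation}\label{eq:const}
G_{ij}=g:=\omega/(2\delta)\qquad\text{for distinct }i,j\in Q .
\end{equation}

\underline{Claim 1.} Different components span orthogonal subspaces $E_Q$, so it suffices to treat one component with at least two elements. Suppose $\sum_{i\in Q}c_i\alpha_i=0$. The inner product with $e$ gives $\sum_ic_i=0$, and that with $\alpha_j$ then gives $c_j(G_{jj}-g)=0$. A nontrivial relation has two nonzero coefficients $c_j,c_l$. Then $G_{jj}=G_{ll}=G_{jl}$, so $\alpha_j=\alpha_l$, a contradiction.

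\underline{Claim 2.} The normals of a pointed cone span $\R^K$, so $N=K$ and $\R^K=\bigoplus_QE_Q$. Since $H_{ij}=0$ across components, each $E_Q$ is invariant under $A$. The projection of $e$ onto $E_Q$ is nonzero because $\alpha_i\cdot e=1$, and it is an eigenvector with eigenvalue $\lambda$. But $\lambda>0$ is a simple eigenvalue of $A$. There is therefore just one component.

The differences $\alpha_i-\alpha_j$ now span $e^\perp$, so $A=-\delta I$ there. It follows that $w=\omega e$ with $\omega=\lambda+\delta$. Define
\[
\xi_0=w/2,\qquad\xi_i=w/2-\delta\alpha_i\quad(1\le i\le K).
\]
These points are affinely independent. By \eq{eq:const}, the inner product of any two distinct ones is $\omega^2/4-\delta\omega/2$. So \eq{eq:gram} holds, with $\kappa=(\delta^2-\lambda^2)/4$. Since $\delta\alpha_i=\xi_0-\xi_i$ and $A\alpha_i=\xi_0+\xi_i$, \eq{eq:LV} becomes
\[
(\xi_0-\xi_i)\cdot F(J)=y_0^2-y_i^2 .
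\]
These $K$ equations determine $F$. The tensor of \eq{eq:ortho} also satisfies them, by \eq{eq:square}, so it equals $\mu$.

\underline{Claim 3.} By \eq{eq:square}, lemma \ref{lem:order} applies with $\psi_J(u)=u^2$. This gives rate independence and \eq{eq:basin}, and shows that the equilibria are the $e_S$. Let $y_+>y_-$ be the two values of $y_i$ at $e_S$. By \eq{eq:diff}, $L=y_++y_-$ there. Differences within $S$ have linear growth rate $y_+-y_-$, and differences within its complement have rate $y_--y_+$. These supply $K-1$ local coordinates on $\Sph$. So $e_S$ is hyperbolic, and is an attractor exactly when $|S|=1$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:iff}]
A hyperbolic dominant eigenvector is an attractor with positive eigenvalue. If learning is rate independent, its basin is polyhedral by theorem \ref{thm:rate}, and claim 2 of theorem \ref{thm:cubic} applies. Claim 3 is the converse.
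\end{proof}

\begin{proof}[Proof of corollary \ref{cor:vol}]
Since $d_i+d_j=\|\xi_i-\xi_j\|^2>0$, at most one $d_j$ is nonpositive. For $d_k>0$ we have $\lambda_k=(d_k-2\kappa)/\sqrt{d_k-\kappa}$, which strictly increases with $d_k$. If $d_j\le0$, then $\kappa\le0$ and the other eigenvalues are positive. In that case $\xi_j=0$ or $e_j=-\xi_j/\|\xi_j\|$, so $y_+\le0$ at $e_j$ and $\lambda_j<0$. Thus $\lambda_k\ge\lambda_j$ implies $d_k\ge d_j$.

Let $J$ be standard Gaussian. Then $V_k$ is the probability that $y_k-y_i>0$ for all $i\ne k$. These differences have variances $d_k+d_i$ and covariances $d_k$, which proves the formula for $\kappa\ge0$. Their correlations are
\[
\rho^k_{il}=d_k\big/\sqrt{(d_k+d_i)(d_k+d_l)} .
\]
Slepian's inequality states that raising the correlations of a centered Gaussian vector cannot lower the probability of the positive orthant \cite{slepian}. So it suffices to show $\rho^k\ge\rho^j$ entrywise, after exchanging the labels $j\neq k$.

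This is immediate if $d_j\le0$. Otherwise all these correlations are positive. Put $\epsilon=(d_k-d_j)/(d_jd_k)^2\ge0$. For distinct $i,j,k,l$,
\begin{align*}
(\rho^j_{il})^{-2}-(\rho^k_{il})^{-2}&=\epsilon\,\big[d_jd_k(d_i+d_l)+d_id_l(d_j+d_k)\big],\\
(\rho^j_{kl})^{-2}-(\rho^k_{jl})^{-2}&=\epsilon\,(d_j+d_k)\big[d_jd_k+d_l(d_j+d_k)\big].
\end{align*}
The brackets are the Gram determinants of $(\xi_i-\xi_k,\xi_j-\xi_k,\xi_l-\xi_k)$ and of $(\xi_j-\xi_k,\xi_l-\xi_k)$, so both are positive.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:quartic}]
Suppose that $e$ has such a basin. Subtract a multiple of $\|J\|^4$ so that $L(e)=0$, and write $J=re+z$ with $z\perp e$. Since $e$ is an equilibrium,
\[
L=-r^2\,z\cdot Dz+rL_3(z)+L_4(z),
\]
where $L_3$ is cubic, $L_4$ is quartic and $D$ is symmetric. Stability makes $D$ positive semidefinite.

The cone has the form $\{r\ge|p\cdot z|\ \forall p\in P\}$, with facets on $r=\pm p\cdot z$. Because it is pointed, $P$ contains a basis $p_1,\dots,p_{K-1}$ of $e^\perp$. Let $s_i=p_i\cdot z$, and let $\partial_i$ be the derivative along $p_i$. Lemma \ref{lem:facet} says that $(\partial_r\mp\partial_i)L=0$ at $r=\pm s_i$. Adding and subtracting these identities gives
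\begin{equation}\label{eq:tangent}
L_3=s_i\,\partial_iL_3,\qquad\partial_iL_4=-2s_i\,(z\cdot Dz)+2s_i^2\,(Dp_i\cdot z).
\end{equation}
The cubic $L_3$ is divisible by $K-1\ge4$ independent linear forms, so $L_3=0$. By the second identity, \emph{$D$ and the $p_i$ determine $L$}. In particular $D\ne0$, since $L=0$ has no attractor.

Put $g_{ij}=p_i\cdot p_j$ and $h_{ij}=p_i\cdot Dp_j$. Differentiating again,
\[
\partial_j\partial_iL_4=-2g_{ij}\,z\cdot Dz-4s_i\,\big(Dp_j-g_{ij}Dp_i-\tfrac12h_{ij}p_i\big)\cdot z .
\]
This is symmetric in $i$ and $j$. For $i\ne j$, the vector in parentheses must then equal $c_{ij}p_j$, with $c_{ij}=c_{ji}$. Write $Dp_j=\sum_kM_{kj}p_k$. Comparing coefficients, for distinct $i,j,k$,
\begin{align}
M_{kj}&=g_{ij}M_{ki},\label{eq:Ma}\\
M_{ij}-g_{ij}M_{ii}&=h_{ij}/2,\label{eq:Mb}\\
M_{jj}-g_{ij}M_{ji}&=M_{ii}-g_{ij}M_{ij}.\label{eq:Mc}
\end{align}
Call a row of $M$ \emph{active} if it has a nonzero off-diagonal entry. If row $k$ is active, \eq{eq:Ma} shows that all its off-diagonal entries are nonzero and that $g_{ij}=M_{kj}/M_{ki}=\pm1$ for distinct $i,j\ne k$.

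\underline{Case 1: no active row.} By \eq{eq:Mc}, $D=\delta I$, with $\delta>0$. Eq.~\ref{eq:Mb} then gives $g_{ij}=0$ for $i\neq j$. Let $\tilde L=r^4+\sum_is_i^4/\|p_i\|^2$, which is odeco with positive coefficients. Its gradient is tangent to each hyperplane $r=\pm s_i$. The quartic $\frac\delta2(\tilde L-\|J\|^4)$ therefore satisfies \eq{eq:tangent} with the same $D$, so it equals $L$. This is the first family.

\underline{Case 2: exactly one active row, $k$.} Here $M$ is triangular after reordering, so its diagonal entries are eigenvalues of $D$ and are nonnegative. Also $Dp_k=M_{kk}p_k$, so $h_{ik}=g_{ik}M_{kk}$. Eq.~\ref{eq:Mb} for the pair $(i,k)$ gives $g_{ik}(M_{ii}+M_{kk}/2)=0$, and hence $g_{ik}M_{kk}=0$. For the pair $(k,i)$ it gives $M_{ki}=\frac32g_{ik}M_{kk}=0$. This holds for all $i\ne k$, a contradiction.

\underline{Case 3: at least two active rows, $k$ and $l$.} Change the signs of the $p_i$, $i\neq k$, so that the off-diagonal entries of row $k$ agree. Then $g_{ij}=1$ for distinct $i,j\ne k$. By \eq{eq:Ma}, $M_{lj}$ is the same for all $j\ne k,l$, and hence so is $g_{kj}=M_{lj}/M_{lk}=\pm1$. After changing the sign of $p_k$ if needed, $g_{ij}=1$ for every pair except possibly $\{k,l\}$.

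There are at least four indices, so \eq{eq:Ma} now makes the off-diagonal entries of each row $i$ equal to a single number $\rho_i$. By \eq{eq:Mc}, $\delta=M_{ii}-\rho_i$ does not depend on $i$. Thus
\[
Dp_i=\delta p_i+v,\qquad v=\sum_i\rho_ip_i\ne0 .
\]
The vectors $p_i-p_j$ and $v$ are eigenvectors of $D$, with eigenvalues $\delta\ge0$ and $\gamma=\delta+\sum_i\rho_i\ge0$. For a pair with $g_{ij}=1$, \eq{eq:Mb} reads $-\delta=(\delta+v\cdot p_i)/2$. So $v\cdot p_i=-3\delta$ for all $i$, and $\delta>0$ because $v\ne0$.

Let $d_j=\|p_j\|^2-1$. For $j\ne k,l$, expanding $v\cdot p_j=-3\delta$ gives
\begin{equation}\label{eq:rho}
\rho_jd_j=-(2\delta+\gamma)<0 .
\end{equation}
Row $j$ is then active, so $g_{kl}=1$ by \eq{eq:Ma}, and \eq{eq:rho} holds for every $j$. Summing over $j$,
\[
\sigma:=\sum_j\frac1{d_j}=\frac{\delta-\gamma}{2\delta+\gamma}\in\big(-1,\tfrac12\big].
\]
The Gram determinant of the $p_j$ is $(1+\sigma)\prod_jd_j$, so $\prod_jd_j>0$. At most one $d_j$ can be negative, since $d_i+d_j=\|p_i-p_j\|^2$. Hence all are positive.

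Define $\kappa=1/(1+\sigma)$, $m_0=m_K=\kappa/2\ge1/3$, and $m_i=\kappa/d_i$ for $0<i<K$. Set
\[
\zeta=-\sum_{0<i<K}m_ip_i,\qquad\xi_0=\zeta+e,\qquad\xi_K=\zeta-e,\qquad\xi_i=\zeta+p_i .
\]
Then $\zeta\cdot p_i=-1$ and $\|\zeta\|^2=1-\kappa$. These give \eq{eq:gram}, with $d_0=d_K=2$ and the other $d_i$ as above. So the $\xi_i/\sqrt\kappa$ form a white simplex with probabilities $m_i$. They also give $v=3\delta\zeta$, so $D=\delta(I-3\zeta\zeta^T)$.

Let $\tilde L=\sum_{i=0}^Ky_i^4/d_i$. We have $(\xi_i-\xi_j)\cdot\nabla\tilde L=4(y_i^3-y_j^3)$, so $\nabla\tilde L$ is tangent to the hyperplanes $y_0=y_i$ and $y_K=y_i$. These are $r=\pm s_i$. The terms of $\tilde L$ involving $r$ are $r^4+6r^2(\zeta\cdot z)^2$. As in case 1, it follows that $L=\frac\delta2(\tilde L-\|J\|^4)$. It remains to exclude $m_0=1/3$ and prove the converse.

\underline{The basins.} Take any white simplex with $m_0=m_K$, scaled so that $d_0=d_K=2$, and take $L=\sum_iy_i^4/d_i$. Write $y_0=c+r$, $y_K=c-r$ and $y_i=c+s_i$. Then $r=e\cdot J$, and $c=-\sum_{0<j<K}m_js_j$ because the patterns have mean zero. From $(\xi_i-\xi_j)\cdot F=y_i^3-y_j^3$ we get
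\[
\dot r=r^3+(3c^2-L)r,\qquad\dot s_i=s_i^3+3c(s_i^2-r^2)+(3c^2-L)s_i .
\]
In the coordinates $u_i=s_i/r$ on the hemisphere $r>0$,
\begin{equation}\label{eq:cube}
\dot u_i=-r^2(1-u_i^2)\Big(u_i-3\sum_{0<j<K}m_ju_j\Big).
\end{equation}
If $m_0=1/3$, the diagonal $u_1=\dots=u_{K-1}$ consists of equilibria and $e$ is not an attractor. If $m_0>1/3$, then $3\sum_{0<j<K}m_j<1$. Since $r$ is bounded away from zero on the open cube $|u_i|<1$, $\max_i|u_i|$ decreases to zero from every point of it. No other trajectory enters the cube, because its bounding hyperplanes are invariant. The basin is exactly this cube, which is pointed and symmetric.

A member of the first family can be scaled to the form $\tilde L$ of case 1. It obeys \eq{eq:cube} without the sum, and the same argument applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:convex}]
For a white simplex, $\xi_i\cdot x=\sum_l\beta_l(\mathbf 1[Z_l=i]/m_i-1)$. Conditioning on $Z_l=i$ in the $l$th term gives $\xi_i\cdot F(J)=\psi_J(y_i)-\langle\phi(n)\sum_l\beta_l\rangle$, where
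\[
\psi_J(u)=\sum_l\Big\langle\beta_l\,\phi\Big(\beta_lu+\sum_{l'\ne l}\beta_{l'}y_{Z_{l'}}\Big)\Big\rangle .
\]
This function does not depend on $i$. By bounded convergence $\psi_J'(u)$ is continuous in $(J,u)$. It strictly increases in $u$ because $\phi'$ does, and it is nonnegative if $\phi$ is increasing. Lemma \ref{lem:order} now gives all stable sets, for both the flow and the map. Only those of the $e_k$ have interior. Each $e_k$ attracts a neighborhood under a gradient flow, so it is a strict local maximum of the potential and is asymptotically stable.
\end{proof}

\subsection{Examples at the limits of the classification}\label{app:examples}
\underline{Four inputs.} Let $L=\sum_{i=1}^4J_i^4+J_1J_2J_3J_4$ and $u_i=J_i/J_1$. Then $\dot u_2=-J_1^2(1-u_2^2)(u_2-u_3u_4/4)$, and similarly for $u_3$ and $u_4$. As in \eq{eq:cube}, the basin of $(1,0,0,0)$ is the open cube. Here $L_3\ne0$, whereas $L_3=0$ in both families of theorem \ref{thm:quartic}.

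\underline{Asymmetric basins.} Let $w_i=J_i^2$ and $L=-w\cdot Bw$, with $B$ symmetric and close to the identity. There is a positive probability vector $w^*$ for which $Bw^*$ is a constant vector. Within each open orthant,
\[
\frac{d}{dt}\sum_iw_i^*\log w_i=2(w-w^*)\cdot B(w-w^*).
\]
Hence $w\to w^*$, and the basins are the $2^K$ open orthants.

\underline{High orders.} Let $C$ be a pointed polyhedral cone with nonempty interior and inward facet normals $\alpha_1,\dots,\alpha_N$. Take $L=\prod_i(\alpha_i\cdot J)^2$. The facets consist of equilibria. Interior trajectories stay away from them because $L$ increases. The interior equilibria are the critical points of the strictly concave function $\sum_i\log(\alpha_i\cdot J)-N\|J\|^2/2$, so there is exactly one. Its basin is the part of $\Sph$ interior to $C$.

\end{document}
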